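\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\setlength{\parindent}{0in}
\parskip 7.2pt

\title[Block Kaczmarz and the best deflation]{Uniformly Sampled Block Kaczmarz Converges at the Rate of the Best Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block Kaczmarz method solves a linear system by repeatedly projecting onto the solutions of $N$ randomly chosen equations. On coherent systems one such step can be far more effective than $N$ single projections, but the known explanations require preprocessing or assumptions on the rows. We characterize the worst-case rate under almost uniform sampling for every matrix. The progress per row matches that of a single-row method after the best deflation of order $N$ directions. The upper and lower bounds both have leading constant $1+O(\eps)$, once the deflation rank is changed by a power of $\eps$ and the sampling tolerance by $\eps$. They involve no logarithms and no incoherence assumption. For exactly uniform sampling we also prove a computable bound that applies to square systems as well. Finally, for bounded noise we show that projecting onto slabs retains the acceleration, prevents semi-convergence, and attains the error threshold conjectured by Needell and Ward.
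\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $A$ be a real $m\times n$ matrix of rank $n\ge2$, and suppose that
$$
Ax=b.
$$
Kaczmarz methods recover $x$ by projecting the current estimate onto the solutions of a few equations at a time. Rescaling an equation does not change its solutions, so we take $A$ to be \emph{standardized}: its rows $a_1,\dots,a_m$ are unit vectors. We write $\sigma_1\ge\dots\ge\sigma_n$ for its singular values, $\|\cdot\|$ for the Euclidean and spectral norms, $P_U$ for the orthogonal projection onto a subspace $U$, and $d(a,U)$ for the distance from $a$ to $U$.

Strohmer and Vershynin~\cite{SV} proved that with one uniformly random row per step,
\begin{equation}\label{eq:SV}
\E\|x-x_t\|^2\le\Big(1-\frac1R\Big)^t\|x-x_0\|^2,\qquad R=\frac{m}{\sigma_n^2}.
\end{equation}
If $b$ is perturbed by a noise vector $w$, the same decay holds down to an error of $\sqrt R\,\|w\|_\infty$~\cite{N10}.

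\subsection{Coherent systems}

Strongly correlated rows make $R$ large. Needell and Ward~\cite{NW} proposed to counter this by projecting onto two random equations at once. They analyzed this two-subspace method through
$$
\delta=\min_{i\ne j}|\ip{a_i}{a_j}|,\qquad \Delta=\max_{i\ne j}|\ip{a_i}{a_j}|,
$$
and refined the analysis using the normalized differences of the rows. The gain in their main theorem vanishes as $\Delta\to1$, yet their experiments show the largest gains there. They suggested that $\Delta$ should play no role, conjectured a better noise threshold, and pointed to larger blocks as the next step. Behind these questions lies a more basic one: \emph{which property of a matrix determines how much is gained by projecting onto $N$ uniformly random rows at once?}

Needell and Tropp~\cite{NT} treated blocks taken from a well-conditioned partition of the rows. Gower and Richt\'arik~\cite{GR} expressed the rate of a general block method through its expected projection, a matrix which then has to be estimated. The best estimates say that blocks of about $r$ rows make progress of order
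\begin{equation}\label{eq:tail}
\frac{\sigma_n^2}{\sum_{i>r}\sigma_i^2}
\end{equation}
per row, up to logarithms. They hold for volume sampling~\cite{RK}, for Gaussian sketches~\cite{DR}, and for uniform sampling after a randomized Hadamard transform~\cite{DY}, which can also be combined with momentum~\cite{DNRY}. All of these read the entire matrix. For uniform samples of the original rows, such rates are known when the leverage scores are already nearly equal~\cite{DNRY}, and when the rows are Gaussian~\cite{GHL}. They do not answer the question in general: uniform sampling can be faster than~\eqref{eq:tail} by an arbitrarily large factor (Example~\ref{ex:scales}).

We study uniform sampling together with its small perturbations. An \emph{$\eta$-rule} names, before each draw, a set of at most $\eta m$ \emph{vetoed} indices. The set may depend in any way on the system and on the past. A vetoed draw is discarded and is not replaced. Thus $\eta=0$ is plain uniform sampling, while $\eta>0$ leaves room for unavailable equations, for outlier filters, or for skipping rows that are nearly dependent on those already drawn.

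\begin{center}
\fbox{\begin{minipage}{.95\textwidth}
\textbf{Algorithm 1.} $N$-subspace Kaczmarz

\smallskip
\textbf{Input:} standardized $A$, vector $b$, block size $N$, initial estimate $x_0$.

\smallskip
For $t=1,2,\dots$:
\begin{enumerate}
\item Draw $N$ indices independently and uniformly from $\{1,\dots,m\}$.
\item Let $S$ consist of the draws that are not vetoed.
\item Set $x_t\leftarrow x_{t-1}+A_S^\dagger(b_S-A_Sx_{t-1})$.
\end{enumerate}
\end{minipage}}
\end{center}

Let $P_S$ project onto the span of the rows in $S$, so that $x-x_t=(I-P_S)(x-x_{t-1})$. Define
$$
\rho(N,\eta)=\min\ \E\|P_Se\|^2,
$$
where the minimum is over unit vectors $e$ and $\eta$-rules for one block. It is attained, since a randomized rule is a mixture of finitely many deterministic ones. This number governs the whole iteration. For the worst initial error and the worst $\eta$-rule,
\begin{equation}\label{eq:rho}
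(1-\rho(N,\eta))^{2t}\le\frac{\E\|x-x_t\|^2}{\|x-x_0\|^2}\le(1-\rho(N,\eta))^t .
\end{equation}
The right side follows by conditioning on the previous blocks. For the left side, start from the minimizing $e$ and use the minimizing rule in every block. Then $\E(x-x_t)=(I-\E P_S)^te$, whose inner product with $e$ is at least $(1-\rho(N,\eta))^t$ by Jensen's inequality.

We compare $\rho$ with a quantity that involves only single rows. A single Kaczmarz step removes $\ip{a_i}{e}^2/\|a_i\|^2$ from the squared error. To \emph{deflate} a subspace $V$ is to leave the component of $a_i$ in $V$ out of the denominator. Allowing again for $\eta m$ vetoes, we set
\begin{equation}\label{eq:Gamma}
\Gamma_V(\eta)=\inf_{\|e\|=1}\ \min_{|F|\le\eta m}\ \frac1m\sum_{i\notin F}\frac{\ip{a_i}{e}^2}{d(a_i,V)^2},
\qquad
\Gamma(r,\eta)=\sup_{\dim V\le r}\Gamma_V(\eta).
\end{equation}
Here $r\ge0$ is real, $0/0=0$, and $s/0=\infty$ for $s>0$. In particular $\Gamma(0,0)=1/R$. Averaging over an orthonormal basis of $V^\perp$ shows that
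\begin{equation}\label{eq:trace}
\Gamma(r,\eta)\le\frac1{n-r}\qquad(r<n).
\end{equation}

Our main result says that the progress per row of a random block is the progress of the best deflation.

\begin{theorem}\label{thm:main}
Let $A$ be any standardized matrix of rank $n$. Let $0<\eps<1/6$, $0\le\eta<1$ and $1\le N\le\eps n$. Then
\begin{equation}\label{eq:lower}
\frac{\rho(N,\eta)}N\ \ge\ (1-6\eps)\,\Gamma(\eps^5N,\ \eta+\eps).
\end{equation}
If moreover $\eta\ge\eps$, then
\begin{equation}\label{eq:upper}
\frac{\rho(N,\eta)}N\ \le\ \frac1{1-6\eps}\,\Gamma(\eps^{-3}N,\ \eta-\eps).
\end{equation}
\end{theorem}

\begin{remarks}
{\bfseries 1.} The algorithm is never told $V$. Taking $V$ to be the span of one row gives $\Gamma(1,\eta)\ge\Gamma(0,\eta)/(1-\delta^2)$, in which $\Delta$ does not appear. Other choices of $V$ handle several clusters of different widths, or rows near a subspace with no two rows close together. By~\eqref{eq:upper}, deflation accounts for every gain that survives a small perturbation of the sampling.

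{\bfseries 2.} The benchmark dominates every preconditioner that shrinks $r$ directions. Let $0\prec B\preceq I$, and let $V$ be the range of $I-B$. For $e=By$ we have $\|e\|\le\|y\|$ and $\|Ba_i\|\ge d(a_i,V)$. Hence the one-step rate of randomized Kaczmarz on $AB$, under the worst $\eta$-rule, is at most $\Gamma_V(\eta)$.

{\bfseries 3.} For plain uniform sampling, blocks of $16r/\eta$ rows already achieve a constant fraction of $\Gamma(r,\eta)$; see Theorem~\ref{thm:uniform}.

{\bfseries 4.} The shifts in $\eta$ cannot be dropped. Both inequalities are false if all the tolerances are set to zero (Examples~\ref{ex:trim} and~\ref{ex:veto}).

{\bfseries 5.} The bound~\eqref{eq:lower} is meant for overdetermined systems, since $\Gamma(r,\eta)=0$ when deleting $\eta m$ rows can lower the rank. Theorem~\ref{thm:tyler} gives a bound for uniform sampling that deletes no rows, at the price of a logarithm in the block size.
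\end{remarks}

\subsection{Organization}
Section~\ref{sec:proofs} proves Theorem~\ref{thm:main}. Section~\ref{sec:noise} treats noise and the conjecture of Needell and Ward. Section~\ref{sec:more} gives two further bounds for plain uniform sampling. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:discuss} discusses related ideas and what remains open.

\section{Main Results}\label{sec:proofs}

We begin with~\eqref{eq:lower}. Fix a subspace $V$ of dimension at most $r<n$ and a number $0<\theta<1$, and put
$$
h=\frac r{1-\theta}.
$$
Call a vector $a$ \emph{far} from a subspace $U$ if $\theta\,d(a,U)>d(a,V)$. A vector that is far from $U$ is far from every subspace of $U$. We will show that few rows of a block are far from the span of the rows before them. The first lemma is deterministic.

\begin{lemma}\label{lem:loo}
In any finite list of vectors, at most $h$ members are far from the span of the other members.
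\end{lemma}

\begin{proof}
Let $v_1,\dots,v_p$ be these members, and let $d_i>0$ be the distance from $v_i$ to the span of the others. Let $y_i$ be the unit vector along the component of $v_i$ orthogonal to that span. Let $Y$ have columns $y_i$ and let $X$ have columns $v_i/d_i$. Then
$$
Y^TX=I_p,\qquad \|Y\|_F=\sqrt p,\qquad \|P_{V^\perp}X\|_F\le\theta\sqrt p .
$$
The matrix $Y^TP_{V^\perp}X=I_p-Y^TP_VX$ acts as the identity on a subspace of dimension at least $p-r$. It therefore has at least $p-r$ singular values that are at least one. On the other hand, the sum of its singular values is at most $\|Y\|_F\|P_{V^\perp}X\|_F\le\theta p$. Thus $p-r\le\theta p$.
\end{proof}

Call a sequence of vectors a \emph{chain} if each is far from the span of its predecessors. Every subsequence of a chain is a chain. The next lemma concerns all subsequences of the draws at once, which is why it applies to every veto rule.

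\begin{lemma}\label{lem:chain}
Let $L$ be the length of the longest chain that is a subsequence of $N$ independent uniformly drawn rows. Then $\E L\le3\sqrt{Nh}$.
\end{lemma}

\begin{proof}
Take any list of $\ell$ vectors and arrange it into a chain from the last position backwards. By Lemma~\ref{lem:loo} there are at most $h$ choices at each position. So at most $h^\ell$ of the $\ell!$ orderings are chains, and by exchangeability $\ell$ independent draws form a chain with probability at most $h^\ell/\ell!$. At least $2^L$ subsequences of the $N$ draws are chains, counting the empty one. Hence
$$
2^{\E L}\le\E2^L\le\sum_{\ell=0}^N\binom N\ell\frac{h^\ell}{\ell!}\le\sum_{\ell\ge0}\frac{(Nh)^\ell}{(\ell!)^2}\le\exp\big(2\sqrt{Nh}\big).
$$
The claim follows since $2/\log2<3$.
\end{proof}

Now fix an $\eta$-rule and consider one block. Let $U_j$ be the span of the rows kept among the first $j$ draws. Let $\beta_j$ be the fraction of all $m$ indices $i$ such that $i$ is not vetoed at draw $j$ and $a_i$ is far from $U_{j-1}$.

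\begin{lemma}\label{lem:block}
Let $\eps>0$ and $\alpha=\frac1N\sum_{j=1}^N\Prob(\beta_j>\eps)$. For every unit vector $e$,
$$
\E\|P_Se\|^2\ge(1-\alpha)\frac{N\gamma}{1+N\gamma},\qquad\text{where }\gamma=\theta^2\,\Gamma_V(\eta+\eps).
$$
\end{lemma}

\begin{proof}
Put $e_j=e-P_{U_j}e$. Suppose that draw $j$ is a kept row $a$ that is not far from $U_{j-1}$. Since $e_{j-1}\perp U_{j-1}$, one step of Gram--Schmidt gives
$$
\|e_{j-1}\|^2-\|e_j\|^2=\frac{\ip a{e_{j-1}}^2}{d(a,U_{j-1})^2}\ge\theta^2\,\frac{\ip a{e_{j-1}}^2}{d(a,V)^2}.
$$
This includes the case $a\in U_{j-1}$, where all three expressions vanish. If $\beta_j\le\eps$, at most $(\eta+\eps)m$ indices are vetoed or far. By~\eqref{eq:Gamma}, the expected decrease at draw $j$, given the past and the vetoed set, is then at least $\gamma\|e_{j-1}\|^2$.

Let $\rho=\E\|P_Se\|^2=1-\E\|e_N\|^2$. Since $\|e_N\|\le\|e_{j-1}\|\le1$, summing over $j$ gives
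$$
\rho\ge\gamma\sum_{j=1}^N\E\big[\mathbf 1_{\{\beta_j\le\eps\}}\|e_{j-1}\|^2\big]
\ge\gamma\sum_{j=1}^N\big(\E\|e_N\|^2-\Prob(\beta_j>\eps)\big)=N\gamma(1-\rho-\alpha).
$$
Solving for $\rho$ proves the lemma.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:lower}]
Take $r=\eps^5N$ and $\theta=1-\eps$, so that $h=\eps^4N$. The sum $\sum_j\E\beta_j$ is the expected number of kept rows that are far from the span of the rows kept before them. These rows form a chain. Markov's inequality and Lemma~\ref{lem:chain} give
$$
\alpha\le\frac{3\sqrt{Nh}}{\eps N}=3\eps .
$$
By~\eqref{eq:trace} we have $N\gamma\le N/(n-N)\le\eps/(1-\eps)$, so $(1+N\gamma)^{-1}\ge1-\eps$. Lemma~\ref{lem:block} now yields
$$
\E\|P_Se\|^2\ge(1-3\eps)(1-\eps)^3N\,\Gamma_V(\eta+\eps)\ge(1-6\eps)N\,\Gamma_V(\eta+\eps).
$$
This holds for every $e$, every $\eta$-rule and every $V$ of dimension at most $r$.
\end{proof}

For~\eqref{eq:upper} we must produce a subspace $V$. We obtain it from a geometry in which random rows are nearly orthogonal. For weights $c\in[0,\infty)^m$, write
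\begin{equation}\label{eq:Sigma}
\Sigma_c=\frac1m\sum_{i=1}^mc_ia_ia_i^T .
\end{equation}
The construction below is a regularized form of Tyler's fixed point~\cite{Tyler}.

\begin{lemma}\label{lem:geometry}
For every $k>0$ there is a matrix $0\preceq G\preceq I$ with the following property. Put $\tau_i=a_i^TGa_i$ and $u_i=G^{1/2}a_i/\sqrt{\tau_i}$, with $u_i=0$ if $\tau_i=0$. Then
\begin{equation}\label{eq:geometry}
\tr(I-G)\le k\qquad\text{and}\qquad\frac1m\sum_{i=1}^mu_iu_i^T\preceq\frac1kI .
\end{equation}
\end{lemma}

\begin{proof}
For $\xi>0$ define a map on weights by
\begin{equation}\label{eq:T}
T_\xi(c)_i=\frac1{\xi+a_i^T(I+k\Sigma_c)^{-1}a_i}.
\end{equation}
It is continuous, preserves the coordinatewise order, and takes values in $[0,1/\xi]^m$. Its iterates from the constant vector $1/\xi$ therefore decrease to a fixed point $c^\xi$. By induction on the iterates, $c^\xi\ge c$ whenever $c\le T_\xi(c)$. In particular $c^\xi$ increases as $\xi$ decreases. So $G_\xi=(I+k\Sigma_{c^\xi})^{-1}$ decreases to a limit $G$ as $\xi\downarrow0$.

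The fixed point equation gives
$$
I-G_\xi=k\,G_\xi^{1/2}\Sigma_{c^\xi}G_\xi^{1/2}=\frac km\sum_{i=1}^m\frac{G_\xi^{1/2}a_ia_i^TG_\xi^{1/2}}{\xi+a_i^TG_\xi a_i}.
$$
Taking traces shows that $\tr(I-G_\xi)\le k$. Dropping the terms with $\tau_i=0$ and letting $\xi\downarrow0$ shows that $\frac km\sum_iu_iu_i^T\preceq I-G\preceq I$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:upper}]
Apply Lemma~\ref{lem:geometry} with $k=N/\eps^2$. Let $V$ be spanned by the eigenvectors of $G$ with eigenvalues below $1-\eps$. Then
$$
\dim V\le k/\eps=\eps^{-3}N\qquad\text{and}\qquad\tau_i\ge(1-\eps)\,d(a_i,V)^2 .
$$
We may assume that $\Gamma_V(\eta-\eps)$ is finite. Take any finite $\gamma>\Gamma_V(\eta-\eps)$. Choose a unit vector $e$ and a set $F$ of size at most $(\eta-\eps)m$ for which the average in~\eqref{eq:Gamma} is at most $\gamma$. If $i\notin F$ and $\tau_i=0$, then $d(a_i,V)=0$, and so $\ip{a_i}e=0$. The numbers $s_i=\ip{a_i}e/\sqrt{\tau_i}$, $i\notin F$, are therefore finite, and
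\begin{equation}\label{eq:s}
\frac1m\sum_{i\notin F}s_i^2\le\frac\gamma{1-\eps}.
\end{equation}

Let $W_j$ be the span of the vectors $u_i$ for the indices kept among the first $j$ draws. At draw $j$, veto the set
$$
F\cup\{i:\|P_{W_{j-1}}u_i\|^2>\eps\}.
$$
By~\eqref{eq:geometry} the average of $\|P_{W_{j-1}}u_i\|^2$ over $i$ is at most $N/k=\eps^2$. The second set thus has at most $\eps m$ members, and we have defined an $\eta$-rule.

We construct $z_j\in W_j$ such that $\ip{u_i}{z_j}=s_i$ for all indices $i$ kept so far. Put $z_0=0$, and let $i$ be the index at draw $j$. If $i$ is vetoed or $u_i=0$, put $z_j=z_{j-1}$. Otherwise put
$$
z_j=z_{j-1}+\big(s_i-\ip{u_i}{z_{j-1}}\big)\frac v{\|v\|^2},\qquad v=u_i-P_{W_{j-1}}u_i .
$$
Since $v\perp W_{j-1}$, the earlier equations are preserved. Since also $\|v\|^2\ge1-\eps$, every kept draw satisfies
$$
0\le\|z_j\|^2-\|z_{j-1}\|^2\le\frac{(s_i-\ip{u_i}{z_{j-1}})^2}{1-\eps}.
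$$
Let $Z=\E\|z_N\|^2$. By~\eqref{eq:geometry}, the expectation of $\ip{u_i}{z_{j-1}}^2$ is at most $\E\|z_{j-1}\|^2/k\le Z/k$. We sum over $j$, take expectations, and apply Minkowski's inequality and~\eqref{eq:s}:
$$
\sqrt{(1-\eps)Z}\le\sqrt{\frac{N\gamma}{1-\eps}}+\sqrt{\frac{NZ}k}=\sqrt{\frac{N\gamma}{1-\eps}}+\eps\sqrt Z .
$$
Consequently
$$
Z\le\frac{N\gamma}{(1-\eps)(1-2\eps)^2}\le\frac{N\gamma}{1-6\eps}.
$$
Every kept row satisfies $\ip{a_i}{G^{1/2}z_N}=\sqrt{\tau_i}\,s_i=\ip{a_i}e$. Hence $P_Se=P_SG^{1/2}z_N$, which has norm at most $\|z_N\|$. It follows that $\rho(N,\eta)\le Z$. Letting $\gamma$ decrease to $\Gamma_V(\eta-\eps)$ completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Noisy Systems}\label{sec:noise}

Suppose now that $b=Ax+w$, and that there are no vetoes. The error threshold proved in~\cite{NW} for the two-subspace method has order $R\|w\|_\infty/\sqrt{1-\Delta^2}$. Needell and Ward conjectured that $R$ can be replaced by $\sqrt R$, and that the dependence on $\Delta$ can be removed or improved.

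The first part follows from the orthogonal splitting used in~\cite{NT}:
$$
\|x-x_t\|^2=\|(I-P_S)(x-x_{t-1})\|^2+\|A_S^\dagger w_S\|^2 .
$$
For two rows the last term is at most $2\|w\|_\infty^2/(1-\Delta)$, so the squared threshold is at most $2R\|w\|_\infty^2/(1-\Delta)$. For exact projections some dependence on $\Delta$ must remain, as the $3\times2$ example of Goldshlager, Hu and Lin~\cite{GHL} shows.

The dependence disappears if we project onto what is actually known about $x$. Given a bound $\nu\ge\|w\|_\infty$, the \emph{slab method} replaces step (3) of Algorithm~1 by the projection of $x_{t-1}$ onto the convex set
$$
\{y:\ |\ip{a_i}y-b_i|\le\nu\ \text{ for all }i\in S\}.
$$
This is a quadratic program in at most $N$ variables, and for $\nu=0$ it is Algorithm~1. Constraints of this kind are familiar from set-membership adaptive filtering~\cite{WD}.

For $k\ge1$, call positive weights $c$ \emph{$k$-admissible} if
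\begin{equation}\label{eq:admissible}
c_i\,a_i^T(I+k\Sigma_c)^{-1}a_i\le1\qquad\text{for all }i.
\end{equation}
Put $\lambda_c=\lambda_{\min}(\Sigma_c)$ and $R_c=\tr(\Sigma_c)/\lambda_c$. The weights $c\equiv1$ are always admissible, and all constant weights have $R_c=R$. The weights enter only the analysis.

\begin{theorem}\label{thm:noise}
Let $A$ be any standardized matrix of rank $n$, and let $\|w\|_\infty\le\nu$. The error $\|x-x_t\|$ of the slab method never increases, and the following bounds hold.

\textup{(a)} If $N=2$, then
$$
\E\|x-x_t\|^2\le\Big(1-\frac1{4(1-\delta^2)R}\Big)^t\|x-x_0\|^2+32R\nu^2 .
$$

\textup{(b)} If $k\ge1$ and $N\ge22k\log(16k)$, then for all $k$-admissible weights $c$,
$$
\E\|x-x_t\|^2\le\Big(1-\min\Big\{\frac14,\frac{N\lambda_c}{24}\Big\}\Big)^t\|x-x_0\|^2+96R_c\nu^2 .
$$
\end{theorem}

Part (a) has the threshold $O(\sqrt R\,\nu)$ of the single-row method, with a speedup that is unbounded as $\delta\to1$. For the proof, fix weights $c$ and write $X_j=c_ia_ia_i^T$ when draw $j$ is the index $i$. Thus $\E X_j=\Sigma_c$. Put $M=X_1+\dots+X_N$.

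\begin{lemma}\label{lem:slab}
Let $e=x-x_{t-1}$. Then $\|x-x_t\|\le\|e\|$ and
$$
\|x-x_t\|^2\le e^T(I+M)^{-1}e+4\nu^2\tr M .
$$
\end{lemma}

\begin{proof}
Let $z=x_t-x_{t-1}$. We project onto a convex set containing $x$, so $\|x-x_t\|^2\le\|e\|^2-\|z\|^2$. Both $x$ and $x_t$ lie in each slab, so $|\ip{a_i}{e-z}|\le2\nu$ for $i\in S$. Therefore
$$
\|z\|^2+4\nu^2\tr M\ge\min_y\big\{\|y\|^2+(e-y)^TM(e-y)\big\}=\|e\|^2-e^T(I+M)^{-1}e.\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:inverse}
Let $H\succeq I$ be a fixed matrix with $c_ia_i^TH^{-1}a_i\le2$ for all $i$. Then
$$
\E(H+X_1+\dots+X_q)^{-1}\preceq\Big(I+\frac q3\Sigma_c\Big)^{-1}.
$$
\end{lemma}

\begin{proof}
For fixed $B\succeq H$, the Sherman--Morrison formula gives $(B+X_j)^{-1}\preceq B^{-1}-\frac13B^{-1}X_jB^{-1}$. Since $I-Y\preceq(I+Y)^{-1}$ for $Y\succeq0$,
$$
\E(B+X_j)^{-1}\preceq B^{-1}-\tfrac13B^{-1}\Sigma_cB^{-1}\preceq\big(B+\tfrac13\Sigma_c\big)^{-1}.
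$$
Use this to replace the independent matrices $X_j$ by $\Sigma_c/3$ one at a time, and then use $H\succeq I$.
\end{proof}

We also need the intrinsic matrix Bernstein inequality~\cite[Theorem~7.7.1]{Tropp}. Let $Z_j$ be independent symmetric random matrices with mean zero and $\lambda_{\max}(Z_j)\le1$, and let $\sum_j\E Z_j^2\preceq Q$. Then for $s\ge\|Q\|^{1/2}+1/3$,
\begin{equation}\label{eq:bernstein}
\Prob\Big(\lambda_{\max}\Big(\sum_jZ_j\Big)\ge s\Big)\le\frac{4\tr Q}{\|Q\|}\exp\Big(-\frac{s^2/2}{\|Q\|+s/3}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Monotonicity is part of Lemma~\ref{lem:slab}.

(a) Take all weights equal to $c=1/(1-\delta^2)$. A unit vector $e\perp a_1$ has $\ip{a_i}e^2\le1-\delta^2$ for all $i$, so $c\le R$. Condition on the first row $a$ of the block and put $H=I+caa^T$. With $\mu=\ip{a_i}a$,
$$
c\,a_i^TH^{-1}a_i=c(1-\mu^2)+\frac{c\mu^2}{1+c}\le2 .
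$$
Lemma~\ref{lem:inverse}, applied to the second draw, gives
$$
\E(I+M)^{-1}\preceq\Big(1+\frac c{3R}\Big)^{-1}I\preceq\Big(1-\frac c{4R}\Big)I .
$$
By Lemma~\ref{lem:slab}, each iteration multiplies the expected squared error by at most $1-c/(4R)$ and adds at most $8c\nu^2$. Summing the geometric series proves (a).

(b) Multiplying $c$ by a number in $(0,1]$ preserves~\eqref{eq:admissible} and $R_c$. We may therefore assume that $N\lambda_c\le6$. Let $p=\lfloor N/2\rfloor\ge10k\log(16k)$, and put
$$
K=I+k\Sigma_c,\qquad Y_j=kK^{-1/2}X_jK^{-1/2},\qquad\Pi=\E Y_j=I-K^{-1}.
$$
Admissibility gives $\|Y_j\|=\tr Y_j\le k$. Hence $\tr\Pi\le k$ and $\E(\Pi-Y_j)^2\preceq k\Pi$. We claim that with probability at least $1/2$,
\begin{equation}\label{eq:pilot}
\frac1p\sum_{j=1}^p(\Pi-Y_j)\preceq\frac12I .
\end{equation}
This is automatic if $\|\Pi\|\le1/2$. Otherwise apply~\eqref{eq:bernstein} with $Z_j=\Pi-Y_j$, $Q=pk\Pi$ and $s=p/2$. The condition on $s$ holds because $p\ge27k$, and the failure probability is at most $8k\exp(-p/(10k))\le1/2$.

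On the event~\eqref{eq:pilot},
$$
H:=I+\sum_{j=1}^pX_j\succeq I+\frac kp\sum_{j=1}^pX_j\succeq\frac12K,
$$
so $c_ia_i^TH^{-1}a_i\le2$ for all $i$. On this event we apply Lemma~\ref{lem:inverse} to the remaining $N-p\ge N/2$ draws. Off the event we use $(I+M)^{-1}\preceq I$. Together these give
$$
\E(I+M)^{-1}\preceq\Big(1-\frac12\cdot\frac{N\lambda_c/6}{1+N\lambda_c/6}\Big)I\preceq\Big(1-\frac{N\lambda_c}{24}\Big)I .
$$
The additive term in Lemma~\ref{lem:slab} has mean $4\nu^2N\tr\Sigma_c$. Summing the geometric series proves (b).
\end{proof}

\section{Further improvements}\label{sec:more}

We return to consistent systems and plain uniform sampling. The kept rows are then exchangeable, which improves the block size in~\eqref{eq:lower}. For a matrix $B$ with $m$ rows, let $\sigma_{[\eta]}(B)$ be the minimum of $\|B_Te\|$ over unit vectors $e$ and sets $T$ of at least $(1-\eta)m$ rows.

\begin{theorem}\label{thm:uniform}
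Let $r\ge1$ be an integer, $0<\eta<1/2$ and $16r/\eta\le N\le n/2$. For every positive diagonal matrix $D$,
$$
\frac{\rho(N,0)}N\ \ge\ \frac19\,\Gamma(r,\eta)\ \ge\ \frac\eta9\cdot\frac{\sigma_{[2\eta]}(DA)^2}{\sum_{i>r}\sigma_i(DA)^2}.
$$
\end{theorem}

\begin{proof}
Let $\dim V\le r$ and $\theta=1/2$, so that $h=2r$. Use Lemma~\ref{lem:block} with no vetoes and with its parameter $\eps$ equal to the present $\eta$. Lemma~\ref{lem:loo} and exchangeability give $\E\beta_j\le2r/j$. Hence $\Prob(\beta_j>\eta)\le\min\{1,N/(8j)\}$, and comparison with an integral gives $\alpha\le(1+\log8)/8<2/5$. By~\eqref{eq:trace} we have $N\Gamma_V(\eta)\le1$, so
$$
\rho(N,0)\ge\frac35\cdot\frac{N\Gamma_V(\eta)/4}{1+1/4}\ge\frac N9\Gamma_V(\eta).
$$

For the second inequality let $V$ be the span of the top $r$ right singular vectors of $DA$. Put
$$
E=\sum_{i>r}\sigma_i(DA)^2=\sum_{i=1}^mD_{ii}^2\,d(a_i,V)^2 .
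$$
All but at most $\eta m$ indices satisfy $D_{ii}^2d(a_i,V)^2\le E/(\eta m)$. For these, the summand in~\eqref{eq:Gamma} is at least $\eta mD_{ii}^2\ip{a_i}e^2/E$. At least $(1-2\eta)m$ of them lie outside $F$.
\end{proof}

So if $\sigma_n$ is stable under deleting a small fixed fraction of the rows, the rate~\eqref{eq:tail} holds with no preprocessing and no logarithm, whatever the leverage scores are. It holds simultaneously for every row scaling with this stability.

For matrices without such stability we use Theorem~\ref{thm:noise}(b). Its best weights can be computed by iterating the map~\eqref{eq:T}.

\begin{theorem}\label{thm:tyler}
Let $k\ge1$, let $c^\xi$ be the weights in the proof of Lemma~\ref{lem:geometry}, and put $\Lambda_k=\lim_{\xi\downarrow0}\lambda_{\min}(\Sigma_{c^\xi})$. For $N\ge22k\log(16k)$,
$$
\rho(N,0)\ge\min\Big\{\frac14,\frac{N\Lambda_k}{24}\Big\}.
$$
Moreover, $\Lambda_k$ is the supremum of $\lambda_c$ over all $k$-admissible weights. It satisfies $\Lambda_k\ge1/R$, and $\Lambda_k\ge\frac12\Gamma(r,2r/k)$ for every $r$.
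\end{theorem}

\begin{proof}
The weights $c^\xi$ are admissible by~\eqref{eq:T}. So the first claim is Theorem~\ref{thm:noise}(b) with $\nu=0$ and $t=1$.

If $c$ is admissible and $0<s<1$, then $sc$ satisfies~\eqref{eq:admissible} strictly. For small $\xi$ we thus have $sc\le T_\xi(sc)$, and hence $sc\le c^\xi$. This proves $\Lambda_k\ge\lambda_c$. The choice $c\equiv1$ gives $\Lambda_k\ge1/R$.

Finally, let $\dim V\le r$ and $W=G^{1/2}V$. Since $G\preceq I$,
$$
d(a_i,V)^2\ge d(G^{1/2}a_i,W)^2=\tau_i\big(1-\|P_Wu_i\|^2\big).
$$
By~\eqref{eq:geometry}, this is at least $\tau_i/2$ for all but at most $2rm/k$ indices. Hence for every unit vector $e$,
$$
\lim_{\xi\downarrow0}e^T\Sigma_{c^\xi}e=\frac1m\sum_{i=1}^m\frac{\ip{a_i}e^2}{\tau_i}\ge\frac12\Gamma_V(2r/k).
$$
The functions $e\mapsto e^T\Sigma_{c^\xi}e$ are continuous on the compact unit sphere and increase as $\xi\downarrow0$. Their minima therefore converge to the infimum of their limit.
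\end{proof}

\begin{remark}
A constant weight $c$ is $k$-admissible exactly when every ridge leverage score $a_i^T(A^TA+\frac m{kc}I)^{-1}a_i$ is at most $k/m$. This is the kind of condition that the Hadamard transform enforces in~\cite{DY,DNRY}. Theorem~\ref{thm:tyler} requires no such condition, because each row receives its own weight.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples are analyzed exactly; we report no numerical experiments. In all of them $0<\zeta\le1$, and rows are normalized to unit length.

\begin{example}[Faster than the singular value rate]\label{ex:scales}
Let $n=2p+1$. For each $g\in\{\pm p^{-1/2}\}^p$ include the rows $(g,0,0)$ and $(0,1,\zeta g)$. Half of the rows are spread out, and half form a cluster of width $\zeta$. The matrix $A^TA/m$ has $p$ eigenvalues equal to $1/(2p)$, and its least eigenvalue is at most $\zeta^2/(2p)$. So~\eqref{eq:tail} is at most $2\zeta^2/p$ for every $r\le p/2$.

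Let $V$ be the middle coordinate axis and let $e=(e',e_0,e'')$ be a unit vector. The summands in~\eqref{eq:Gamma} are $X^2$, where $X=\ip g{e'}$ on the first half of the rows and $X=e_0/\zeta+\ip g{e''}$ on the second. On one of the halves $\E X^2\ge1/(2p)$, and on both $\E X^4\le3(\E X^2)^2$. By the Paley--Zygmund inequality, at least $m/24$ summands are at least $1/(4p)$. Hence $\Gamma(1,1/48)\ge1/(192p)$. By Theorem~\ref{thm:uniform}, blocks of any size $768\le N\le n/2$ halve the expected squared error after $O(n)$ rows, uniformly in $\zeta$.
\end{example}

\begin{example}[The lower bound needs deletions]\label{ex:trim}
Replace the first two rows of the $n\times n$ identity by $(1,\pm\zeta,0,\dots,0)$. Deflating the first axis shows that $\Gamma(1,0)\ge1/n$. Let $e$ be the second coordinate vector. Then $\|P_Se\|^2\le\zeta^2$ unless both special rows are drawn, so $\rho(N,0)\le N^2/n^2+\zeta^2$. For fixed $N$ and $\zeta=1/n$, the ratio $\rho(N,0)/(N\Gamma(1,0))$ tends to zero as $n\to\infty$.
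\end{example}

\begin{example}[The upper bound needs vetoes]\label{ex:veto}
Let $m=n=2p$, and place a pair of rows $(1,\pm\zeta)$ in each of $p$ orthogonal planes. The first two draws form a given pair with probability $2/m^2$, so $\rho(N,0)\ge2/m^2$ for $N\ge2$. If $\dim V\le p/4$, then $\sum_i\|P_Va_i\|^2\le p/2$ because $A^TA\preceq2I$. So both rows of some pair have $d(a_i,V)^2\ge1/2$. Testing with the second axis of their plane gives $\Gamma(p/4,0)\le4\zeta^2/m$, which tends to zero with $\zeta$. Here uniform sampling owes its progress to rare coincidences within a block.
\end{example}

\begin{example}[The logarithm in Theorem~\ref{thm:tyler} is necessary]
Let $e$ be a unit vector, and let $v_1,\dots,v_n$ be the vertices of a regular simplex centered at the origin of $e^\perp$. Take the $n$ rows $v_i+\zeta e$. Since $m=n$, all weights are $n$-admissible, and so $\Lambda_n=\infty$. Any $n-1$ of the $v_i$ are independent. Hence $P_Se\to0$ as $\zeta\to0$ unless $S$ contains every row. For $N\le\frac12n\log n$ the probability of that event tends to zero as $n\to\infty$, so $\rho(N,0)$ can be arbitrarily small.
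\end{example}

\section{Discussion}\label{sec:discuss}

Theorem~\ref{thm:main} identifies the coherence from which random blocks benefit. It is the distance of each individual row from a common subspace of low dimension. Dividing a row by that distance extends the normalized row differences of~\cite{NW}. The same denominators occur in the subspace constrained method of Lok and Rebrova~\cite{LR}, where the subspace comes from a prescribed set of equations. Here a random block competes with all subspaces at once.

Several of the tools have precedents. Chierichetti et al.~\cite{CGKLPW} showed that a uniform sample of columns approximates many of the other columns, measured against the average error and with a loss depending on the rank. Lemma~\ref{lem:loo} compares each vector with its own error and loses a factor close to one. Lemma~\ref{lem:chain} combines backwards analysis~\cite{Seidel} with the classical first moment bound for longest increasing subsequences. Lemma~\ref{lem:geometry} is a variant of the normalizations of Tyler~\cite{Tyler} and Forster~\cite{Forster}. Reweighting rows to make uniform sampling effective is an idea of Cohen et al.~\cite{CLMMPS}. Smallest singular values after row deletions appear in the analysis of quantile Kaczmarz methods~\cite{HNRS}.

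\subsection{Noisy systems}
Damping the block projection is a known way to control noise~\cite{GHL}, and it requires a choice of damping parameter. Lemma~\ref{lem:slab} gives the slab method a bound of that type for every choice of weights simultaneously. Large weights describe the fast initial decay, and constant weights give the final threshold $O(\sqrt R\,\nu)$. Because the error never increases, running longer does no harm. The method does need a bound on $\|w\|_\infty$. We have not solved the stopping problem of~\cite{NW} for exact projections or for an unknown noise level.

\subsection{Future Work}
For exactly uniform sampling we have proved only lower bounds on $\rho$. Example~\ref{ex:veto} shows that a matching upper bound must also count rare combinations of rows. We have not optimized the exponents $5$ and $3$ in Theorem~\ref{thm:main}. It would also be of interest to know whether a method that chooses adaptively which $N$ rows to keep in memory can exceed the rate in~\eqref{eq:upper}.

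\begin{thebibliography}{99}

\bibitem{CGKLPW} F.~Chierichetti, S.~Gollapudi, R.~Kumar, S.~Lattanzi, R.~Panigrahy, and D.~P.~Woodruff. Algorithms for $\ell_p$ low-rank approximation. In \emph{Proc. ICML}, 2017.

\bibitem{CLMMPS} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Proc. ITCS}, 2015.

\bibitem{DNRY} M.~Derezi\'nski, D.~Needell, E.~Rebrova, and J.~Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.

\bibitem{DR} M.~Derezi\'nski and E.~Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

\bibitem{DY} M.~Derezi\'nski and J.~Yang. Solving dense linear systems faster than via preconditioning. arXiv:2312.08893, 2023.

\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.

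\bibitem{GHL} G.~Goldshlager, J.~Hu, and L.~Lin. Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882, 2025.

\bibitem{GR} R.~M.~Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.

\bibitem{HNRS} J.~Haddock, D.~Needell, E.~Rebrova, and W.~Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.}, 43, 2022.

\bibitem{LR} J.~Lok and E.~Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. \emph{Linear Algebra Appl.}, 698, 2024.

\bibitem{N10} D.~Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50, 2010.

\bibitem{NT} D.~Needell and J.~A.~Tropp. Paved with good intentions: Analysis of a randomized block Kaczmarz method. \emph{Linear Algebra Appl.}, 441, 2014.

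\bibitem{NW} D.~Needell and R.~Ward. Two-subspace projection method for coherent overdetermined systems. arXiv:1204.0279, 2012.

\bibitem{RK} A.~Rodomanov and D.~Kropotov. A randomized coordinate descent method with volume sampling. \emph{SIAM J. Optim.}, 30, 2020.

\bibitem{Seidel} R.~Seidel. Backwards analysis of randomized geometric algorithms. In \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.

\bibitem{Tropp} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem{Tyler} D.~E.~Tyler. A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.}, 15, 1987.

\bibitem{WD} S.~Werner and P.~S.~R.~Diniz. Set-membership affine projection algorithm. \emph{IEEE Signal Process. Lett.}, 8, 2001.

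\end{thebibliography}

\end{document}
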